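\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sL}{\mathscr L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\Usm}{\mathfrak U_{\mathsf{sm}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[A sharp exponent for robustness to incorrect switching rates]
{A Sharp Exponent for the Robustness of Discounted Optimal Control of
Regime-Switching Diffusions with Incorrect Rates}
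\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal controls of regime-switching diffusions are known to be robust to model
errors when the switching rates obey a fixed bound $M$. We study how the
admissible error depends on $M$ under the discounted cost. For uniformly
elliptic models in $\R^d$ with $N$ regimes, bounded drift and cost, and
state-dependent rates, a relative error $\eps$ in the rates causes a loss of at
most $C\eps\min\{M^{1/2},(NM^d)^{1/(2d+1)}\}$. For $N\ge d\ge2$, the exponent
$d/(2d+1)$ is the smallest one that is valid for all ellipticity constants.
Given $\gamma<d/(2d+1)$, we fix $d$ constant nondegenerate diffusion matrices.
For every large $M$ we then construct two driftless models with smooth rates at
most $M$ that differ only by a constant factor $1+O(M^{-\gamma})$ in one rate,
and for which the loss is bounded away from zero. Robustness is therefore not
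uniform in the switching speed, even for two regimes in the plane, where the
critical exponent is $2/5$.
\end{abstract}

\maketitle

\section{Introduction}

A control is computed from a model and then applied to a system that the model
describes only approximately. The robustness problem asks whether the resulting
loss is small when the model error is small. Positive answers were given by Kara
and Y\"uksel \cite{KY} in discrete time and by Pradhan and Y\"uksel \cite{PY}
for diffusions. Pradhan and Rathia \cite{PR} treated regime-switching diffusions
under four cost criteria, allowing errors in the switching mechanism itself; see
\cite{PR2} for subsequent work on approximation. The results of \cite{PR} are
qualitative, and they assume one bound $M$ for the rates of all the models.

Regimes often change much faster than the time scale of the cost, and a large
rate is typically known only up to a relative error $\eps$. It is natural to ask
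whether the bound $M$ can then be dispensed with. For a finite Markov chain there
is such a result: relative errors of size $\eps$ change the stationary law by
$O(N\eps)$, however large the rates are \cite{OC,TVW}. For switching diffusions,
the coupling estimates of Shao and Yuan \cite{SY} and Shao \cite{Shao} concern
state-independent rates and involve the absolute error, which is of order
$\eps M$. When the diffusion matrix is exact, Girsanov's theorem and Pinsker's
inequality give the order $\eps M^{1/2}$; see \cite{DKPP} for bounds of this
type. We know of no better earlier estimate for general state-dependent rates,
and of no earlier example showing that a power of $M$ is needed.

We show that a power of $M$ is needed, and that the right exponent is
\[
 \gamma_d:=\frac{d}{2d+1}.
\]

\medskip\noindent\textbf{Contributions.}
All results concern the discounted cost and uniformly elliptic models with
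bounded drift and running cost.
\begin{enumerate}
\item \textbf{Upper bound} (Theorems \ref{T:cont} and \ref{T:rob}).
The error in the value function and the loss of an optimal control of the
incorrect model are at most $C\eps\min\{M^{1/2},N^{1/(2d+1)}M^{\gamma_d}\}$.
The constant involves no Lipschitz constant and no lower bound on the rates.
Errors in the drift, in the cost, and in a scalar factor of the diffusion
matrix are also allowed.
\item \textbf{Lower bound} (Theorem \ref{T:lower}).
Let $d\ge2$ and $\gamma<\gamma_d$. With $d$ regimes, a relative error
$M^{-\gamma}$ in a single scalar parameter can cause a loss of at least
$1/(20\alpha)$, where $\alpha$ is the discount rate and the running cost lies in
$[0,1]$. In each regime the state is a driftless Brownian motion whose
covariance depends on $\gamma$ but not on $M$.
\end{enumerate}
Two corollaries show that the incorrect parameter may be a volatility instead of
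a rate, and that the power of $N$ in the upper bound is sharp in the same sense.

The upper bound adapts the method of Alexandrov and Krylov
\cite[Chapter~2]{Kry}, in which a convex solution of a Monge--Amp\`ere equation
is inserted in It\^o's formula. We apply it in $\R^{d+1}$ to the graph of the
cost function. The diffusion moves along the graph, and the changes of regime
supply the missing direction.

The example is a diffusion that performs a statistical test on its own rates.
A random walk on $n$ states multiplies a small bias by about $n$ in about $n^2$
steps; such tests go back to Wald \cite{Wald} and Hellman and Cover \cite{HC}.
We store the $n$ states as positions on a torus of side about $n^{1/d}$, where a
martingale can pass to a prescribed neighboring position in mean time about
$n^{1/d}$. A gain of $n$ thus costs a factor $n^{2+1/d}=n^{1/\gamma_d}$ in
speed, and the construction can be iterated without loss of ellipticity. The idea
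of amplifying a bias recursively comes from Valiant \cite{Val} and from the work
of Braverman, Garg and Zamir \cite{BGZ} on the coin problem. Multiscale
coefficients also underlie the counterexamples of Nadirashvili \cite{Nad},
Safonov \cite{Saf}, and Le, Sun and Tran \cite{LST}, which concern uniqueness
and regularity for scalar nondivergence equations in dimension at least three.

\medskip\noindent\textbf{Paper organization.}
Section \ref{S:problem} describes the problem, and Section \ref{S:upper} proves
the upper bound. Section \ref{S:amp} constructs the amplifier. Section
\ref{S:example} uses it to build the example and gives the two corollaries.
Section \ref{S:concl} lists the questions that remain.

\section{Description of the problem}\label{S:problem}

Let $\mathbb S=\{1,\dots,N\}$ and let $\mathbb U$ be a compact metric space.
The state $(X_t,S_t)\in\R^d\times\mathbb S$ satisfies
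\[
 dX_t=b(X_t,S_t,U_t)\,dt+\sigma(X_t,S_t)\,dW_t ,
\]
and $S_t$ jumps from $i$ to $j\neq i$ at rate $m_{ij}(X_t,U_t)$. The jumps are
driven by a Poisson random measure independent of the Wiener process $W$.
Admissible controls $U$ are the nonanticipative ones, as in \cite{PR}. We write
$\Usm$ for the stationary Markov controls $U_t=v(X_t,S_t)$, and put
$a=\frac12\sigma\sigma^{\mathsf T}$. The running cost is $c(x,i,\zeta)$.

\subsection{Assumptions}
Let $\Lambda\ge1$ and $M\ge1$.
\begin{itemize}
\item[(A1)] \emph{Regularity.} The functions $b,\sigma,m_{ij},c$ are continuous,
and locally Lipschitz in $x$ uniformly in the action.
\item[(A2)] \emph{Ellipticity and bounds.}
$\Lambda^{-1}I\le a\le\Lambda I$, $|b|\le\Lambda$, and $0\le c\le1$.
\item[(A3)] \emph{Switching speed.} $m_{ij}\ge0$ for $j\ne i$, and
$\sum_{j\ne i}m_{ij}\le M$.
\end{itemize}
Condition (A2) is a global form of the growth and nondegeneracy conditions of
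\cite{PR}. We do not assume irreducibility.

\subsection{Cost criterion}
For $\alpha>0$, let
\[
 \cJ^U(x,i)=\E^U_{x,i}\int_0^\infty e^{-\alpha t}c(X_t,S_t,U_t)\,dt,
 \qquad V=\inf_U\cJ^U .
\]
Under $v\in\Usm$, with all coefficients evaluated at the action $v(x,i)$, the
generator is
\[
 \sL u=\Tr(a\nabla^2u)+b\cdot\nabla u+\cM u,\qquad
 \cM u(x,i)=\sum_{j\ne i}m_{ij}\bigl(u(x,j)-u(x,i)\bigr).
\]
We use the following standard consequences of (A1)--(A3); see \cite{GAM},
\cite[Chapter~5]{ABG} and \cite[Section~3]{PR}.
\begin{itemize}
\item Under each $v\in\Usm$ the process is well defined and strong Markov.
Dynkin's formula holds on bounded domains for functions in
$W^{2,p}_{\rm loc}$, $p>d$ (the It\^o--Krylov formula).
\item $\cJ^v\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and
$\sL\cJ^v+c=\alpha\cJ^v$ a.e.
\item Some $v\in\Usm$ is optimal from every initial state.
\end{itemize}

\subsection{The incorrect model}
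Tildes denote the data and costs of a second model, which also satisfies
(A1)--(A3). Its accuracy is measured as follows.
\begin{itemize}
\item[(A4)] \emph{Error at most $\eps$.} For $j\ne i$ we have
$|m_{ij}-\tilde m_{ij}|\le\eps\min\{m_{ij},\tilde m_{ij}\}$. Moreover
$|b-\tilde b|\le\eps$, $|c-\tilde c|\le\eps$, and $\tilde a=sa$ for a scalar
function $s(x,i)$ with $|s-1|\le\eps$.
\end{itemize}

\subsection{Continuity and robustness problems}
We ask how small $\eps$ must be, in terms of $M$ and $N$, to guarantee:
\begin{itemize}
\item \textbf{Continuity:} $|V-\tilde V|$ is small;
\item \textbf{Robustness:} $\cJ^{\tilde v}-V$ is small whenever
$\tilde v\in\Usm$ is optimal for the incorrect model.
\end{itemize}

\subsection*{Notation}
We write $|x|$ for the Euclidean norm and $\|x\|$ for the maximum norm, and put
$x'=(x_1,\dots,x_{d-1})$, $Q=(-1,1)^d$, and
\[
 \Theta=\Theta(N,M)=\min\bigl\{M^{1/2},\,(NM^d)^{1/(2d+1)}\bigr\}\ge1 .
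\]
The constant $C$ may change from line to line.

\section{Analysis of the discounted cost}\label{S:upper}

Fix $v\in\Usm$ and an initial state $(x_0,i_0)$. Let $T$ be the exit time of $X$
from the unit ball centered at $x_0$, and write
\[
 \av f=\E^v_{x_0,i_0}\int_0^Tf(X_t,S_t)\,dt .
\]
The effect of an error in the rates on a function $u$ is measured by
\[
 g(x,i)=\sum_{j\ne i}m_{ij}\,|u(x,j)-u(x,i)| .
\]
The main point is part (ii) of the next lemma, in which $M$ does not appear.

\begin{lemma}\label{L:graph}
Suppose (A1)--(A3) hold. Let $0\le u\le1$ belong to $W^{2,p}_{\rm loc}$ for all
$p<\infty$, and put $\Phi=1+\av{|\sL u|}$. Then, with $C=C(d,\Lambda)$,
\begin{itemize}
\item[(i)] $\av1\le C$, $\av{|\nabla u|^2}\le C\Phi$, and $\av{g^2}\le CM\Phi$;
\item[(ii)] $\av{g^{1/(d+1)}}\le CN^{1/(d+1)}\Phi$;
\item[(iii)] $\av g\le C\Theta\Phi$.
\end{itemize}
\end{lemma}

\begin{proof}
We may take $x_0=0$. Write $u_i=u(\cdot,i)$.

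(i) For $k=k(\Lambda)$ large, $\sL e^{kx_1}\ge e^{-k}$ on the unit ball. This
gives $\av1\le C$. Let $\Gamma=\sum_{j\ne i}m_{ij}(u_j-u_i)^2$. Since
\[
 \sL(u^2)=2u\,\sL u+2\nabla u\cdot a\nabla u+\Gamma,
\]
Dynkin's formula gives $2\Lambda^{-1}\av{|\nabla u|^2}+\av\Gamma\le2\Phi$.
Finally $g^2\le M\Gamma$ by the Cauchy--Schwarz inequality.

(ii) Fix $h\in(0,1)$. The compact set
\[
 \Sigma=\{(x,y)\in\R^{d+1}:\ |x|\le1,\ |y-u_i(x)|\le h\text{ for some }i\}
\]
has volume at most $CNh$. Let $B\subset\R^{d+1}$ be the ball of radius $10$
about the origin. Choose a positive $f\in C^\infty(\bar B)$ with $f\ge1/h$ on
$\Sigma$ and $\int_Bf\le CN$. By \cite{CNS}, there is a convex
$\psi\in C^\infty(\bar B)$ with $\det\nabla^2\psi=f$ in $B$ and $\psi=0$ on
$\partial B$. Alexandrov's estimate \cite[Lemma~9.2]{GT} gives
$|\psi|\le C(\int_Bf)^{1/(d+1)}$. By convexity,
\begin{equation}\label{E:psi}
 |\psi|+|\nabla\psi|\le CN^{1/(d+1)}\quad\text{on the ball of radius }5 .
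\end{equation}
Define
\[
 \Psi(x,y)=\frac1{4h}\int_{-2h}^{2h}\psi(x,y+t)\,dt,\qquad
 w(x,i)=\Psi(x,u_i(x)).
\]
Let $G$ be the $(d+1)\times d$ Jacobian matrix of $x\mapsto(x,u_i(x))$. With the
derivatives of $\Psi$ evaluated at $(x,u_i(x))$, the chain rule gives, for a.e.\
$x$ in the unit ball,
\begin{equation}\label{E:chain}
 \sL w=\Tr(GaG^{\mathsf T}\nabla^2\Psi)+\sum_{j\ne i}m_{ij}R_j
 +b\cdot\nabla_x\Psi+\Psi_y\,\sL u ,
\end{equation}
where $R_j=\Psi(x,u_j)-\Psi(x,u_i)-\Psi_y(x,u_i)(u_j-u_i)\ge0$. Put
\[
 H=\frac1{4h}\int_{-h}^h\nabla^2\psi(x,u_i(x)+t)\,dt .
\]
Then $\nabla^2\Psi(x,u_i(x)+t)\ge H$ for $|t|\le h$. Since $\det^{1/(d+1)}$ is
concave on nonnegative matrices, $(\det H)^{1/(d+1)}\ge\frac12h^{-1/(d+1)}$.
If $J:=|u_j-u_i|\ge2h$, Taylor's formula gives
\[
 R_j\ge\int_0^h(J-t)H_{yy}\,dt\ge\tfrac12hJH_{yy}.
\]
Let $g_h$ be the part of the sum defining $g$ in which $|u_j-u_i|\ge2h$. The
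first two terms on the right of \eqref{E:chain} add up to at least $\Tr(A_hH)$,
where
\[
 A_h=GaG^{\mathsf T}+\tfrac12hg_h\,e_{d+1}e_{d+1}^{\mathsf T}.
\]
The square matrix $(G,e_{d+1})$ has determinant one, so
$\det A_h=\frac12hg_h\det a$. Hence
\[
 \Tr(A_hH)\ge(d+1)(\det A_h\det H)^{1/(d+1)}\ge C^{-1}g_h^{1/(d+1)},
\]
and the powers of $h$ have cancelled. Dynkin's formula for $w$, together with
\eqref{E:psi} and (i), yields $\av{g_h^{1/(d+1)}}\le CN^{1/(d+1)}\Phi$. Let
$h\downarrow0$ and use monotone convergence.

(iii) By H\"older's inequality,
\[
 \av g\le\av{g^{1/(d+1)}}^{\frac{d+1}{2d+1}}\av{g^2}^{\frac d{2d+1}}
 \le C(NM^d)^{\frac1{2d+1}}\Phi .
\]
Also $\av g\le\av1^{1/2}\av{g^2}^{1/2}\le CM^{1/2}\Phi$.
\end{proof}

We first deduce continuity, uniformly over stationary Markov controls.

\begin{theorem}\label{T:cont}
Suppose (A1)--(A4) hold. There is $C=C(d,\Lambda,\alpha)$ such that
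\[
 \|V-\tilde V\|_\infty\le\sup_{v\in\Usm}\|\cJ^v-\tilde\cJ^v\|_\infty
 \le C\eps\,\Theta(N,M).
\]
\end{theorem}

\begin{proof}
The first inequality holds because both models have optimal controls in $\Usm$.
All costs lie in $[0,1/\alpha]$, so for the second we may assume that
$\eps\Theta$ is smaller than any given constant depending on $d,\Lambda,\alpha$.

Fix $v$, and put $u=\alpha\tilde\cJ^v$ and $r=\sL u-\alpha(u-c)$. From
$\tilde\sL u=\alpha(u-\tilde c)$ we get
\[
 r=(s^{-1}-1)\bigl[\alpha(u-\tilde c)-\tilde b\cdot\nabla u-\tilde\cM u\bigr]
 +\alpha(c-\tilde c)+(b-\tilde b)\cdot\nabla u+(\cM-\tilde\cM)u .
\]
By (A4), $|r|\le C\eps(1+|\nabla u|+g)$. In particular $r$ is locally bounded,
so $\av{|r|}<\infty$. Since $|\sL u|\le\alpha+|r|$, Lemma \ref{L:graph} gives
$\av{|r|}\le C\eps\Theta(1+\av{|r|})$. As $\eps\Theta$ is small,
\begin{equation}\label{E:local}
 \av{|r|}\le C\eps\Theta\quad\text{for every initial state.}
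\end{equation}

On the unit ball about $x_0$ we have $\sL|x-x_0|^2\le C_1=C_1(d,\Lambda)$.
Dynkin's formula for $e^{-\alpha t}|x-x_0|^2$ gives
$\E e^{-\alpha T}\le C_1(1-\E e^{-\alpha T})/\alpha$. Thus
$\E e^{-\alpha T}\le\varrho:=C_1/(C_1+\alpha)<1$.

Let $T_0=0$, and let $T_{k+1}$ be the first time after $T_k$ at which
$|X_t-X_{T_k}|=1$. The strong Markov property gives
$\E e^{-\alpha T_k}\le\varrho^k$. Apply Dynkin's formula to $e^{-\alpha t}u$ up
to $T_k$, let $k\to\infty$, and use \eqref{E:local}:
\[
 |u-\alpha\cJ^v|\le\E\int_0^\infty e^{-\alpha t}|r(X_t,S_t)|\,dt
 \le C\eps\Theta\sum_{k\ge0}\varrho^k .\qedhere
\]
\end{proof}

Robustness is now immediate.

\begin{theorem}\label{T:rob}
Suppose (A1)--(A4) hold, and let $\tilde v\in\Usm$ be optimal for the incorrect
model. Then $0\le\cJ^{\tilde v}-V\le C\eps\,\Theta(N,M)$, with
$C=C(d,\Lambda,\alpha)$.
\end{theorem}

\begin{proof}
Write $\cJ^{\tilde v}-V=(\cJ^{\tilde v}-\tilde\cJ^{\tilde v})+(\tilde V-V)$ and
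apply Theorem \ref{T:cont}.
\end{proof}

\section{Amplification of an error in one rate}\label{S:amp}

In this section $d\ge2$, there is no control and no drift, and $C$ depends only
on $d$. The regimes are $1,\dots,d$, counted modulo $d$. For a small
$\eta\in(0,1)$, the diffusion matrix in regime $j$ is
\begin{equation}\label{E:sigma}
 \sigma_j=\eta I+(1-\eta)e_je_j^{\mathsf T}.
\end{equation}
Thus in regime $j$ the $j$th coordinate is a standard Brownian motion and the
other coordinates move slowly. The only transitions are $j\to j+1$. Given
$\lambda=(\lambda_1,\dots,\lambda_d)$ and a parameter $\theta\in[1,2]$, their
rates are
\[
 m_{12}=\theta\lambda_1(x),\qquad m_{j,j+1}=\lambda_j(x)\quad(j\ne1).
\]
We write $\|\lambda\|=\max_j\sup\lambda_j$.

Two facts will be used repeatedly. First, $X$ is a martingale, and the trace of
its quadratic variation grows at a rate in $[1,d]$. In particular, the exit time
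$T$ from $Q$ satisfies $\E T\le d$. Second, if $(X,S)$ has rates $\lambda$, then
$(D^{-1}X_{D^2t},S_{D^2t})$ has rates $D^2\lambda(Dx)$ and the same matrices
\eqref{E:sigma}.

Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on $\frac14\bar Q$ and $0$
outside $\frac12Q$. Fix also a smooth $\omega:\R^{d-1}\to[0,1]$ that equals $1$
for $\|x'\|\le3$ and $0$ for $\|x'\|\ge4$.

\subsection{Coins}

\begin{definition}
Let $0<\rho\le1/100$. A \emph{$\rho$-coin} is a tuple $\lambda$ of smooth
nonnegative functions vanishing outside $\frac12\bar Q$, such that
$\lambda_{d-1}=\lambda_d=0$ on the \emph{tube} $\{\|x'\|\le4\rho\}$.

A \emph{toss} starts at $(x,1)$ with $\|x\|\le\rho$ and runs until time $T$. It
gives \emph{heads} if $S_T=1$ and \emph{tails} otherwise. Let $p(x,\theta)$ be
the probability of heads, and put $p(\theta)=p(0,\theta)$. The coin is
\emph{$\delta$-steady} if $|p(x,\theta)-p(\theta)|\le\delta$ for all
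$\|x\|\le\rho$ and $\theta\in[1,2]$.
\end{definition}

The tube lets a particle in regime $d$ cross a coin undisturbed. Call a state
$(x,j)$ \emph{bad} if $|x_i|\ge3/4$ for some $i\ne j$, or if $j=d$ and
$\|x'\|\le3\rho$. Define the \emph{plates}
\[
 P_k=\{x:\ |x_k|=1,\ |x_i|\le3/4\text{ for }i\ne k\},
\]
with the extra condition $\|x'\|\ge3\rho$ when $k=d$. A toss that visits no bad
state ends on $P_k$ in regime $k$, for some $k$.

The next estimate does not depend on the size of the rates. This is what allows
one value of $\eta$ to serve at all scales.

\begin{lemma}\label{L:bad}
A toss of any $\rho$-coin visits a bad state with probability at most
$C\eta^2/\rho^2$.
\end{lemma}

\begin{proof}
Let $\phi:\R\to[0,1]$ be smooth, equal to $0$ on $[-\frac12,\frac12]$ and to $1$
outside $(-\frac34,\frac34)$. Put
\[
 f(x,j)=\sum_{i\ne j}\phi(x_i)+\mathbf 1_{\{j=d\}}\,\omega(x'/\rho).
\]
Then $f\ge0$, $f=0$ at the initial state, and $f\ge1$ on bad states. Wherever
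$\lambda_j(x)>0$ we have $f(x,j+1)=0$, so $\cM f\le0$. Since $f(\cdot,j)$ does
not depend on $x_j$, it follows that $\sL f\le C\eta^2/\rho^2$. Now use Dynkin's
formula and $\E T\le d$.
\end{proof}

We need two particular coins. The first is sensitive to $\theta$, and the second
makes the process forget its starting point.

\begin{lemma}[Seed coin]\label{L:seed}
There are an absolute constant $c_0\in(0,\frac14]$ and a tuple $\lambda^0$ that
is a $\rho$-coin for every $\rho\le1/100$, with the following property. Given
$\delta>0$, for all sufficiently small $\rho$ and $\eta$ the coin is
$\delta$-steady and $|p(1)-p(2)|\ge c_0$.
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be smooth, even, nonzero, and supported in
$\{\frac14<|t|<\frac12\}$. Put
$\lambda^0_1(x)=\varphi(x_1)\chi(0,x_2,\dots,x_d)$ and $\lambda^0_j=0$ for
$j\ne1$. Heads occurs exactly when there is no switch.

Let $Z$ be the integral of $\varphi$ along a one-dimensional Brownian motion
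started at $0$ and stopped at $\pm1$. Then $0<Z<\infty$ a.s., so
$F(\theta)=\E e^{-\theta Z}$ is strictly decreasing. By Doob's inequality, the
coordinates $2,\dots,d$ stay in $[-\frac14,\frac14]$ until the first switch or
exit, except with probability $C\eta^2$. A Brownian motion started in
$[-\rho,\rho]$ reaches $0$ before $\pm\frac14$ with probability at least
$1-4\rho$. Hence $|p(x,\theta)-F(\theta)|\le4\rho+C\eta^2$ for $\|x\|\le\rho$.
Take $c_0=\min\{\frac14,\frac12(F(1)-F(2))\}$.
\end{proof}

\begin{lemma}[Mixing coin]\label{L:mix}
For $0<r\le1/100$ there is an $r$-coin $\mu$ with $\|\mu\|\le r^{-2/3}$ and the
following property. Consider any bounded smooth rates that agree with $\mu$ on
$\frac14\bar Q$, and let $D\ge1$. Let $h(x)$ be the probability that the process
started at $(x,1)$ leaves $DQ$ in regime $1$. Then
\[
 |h(x)-h(0)|\le Cr^{2/3}\qquad(\|x\|\le r,\ \theta\in[1,2],\ 0<\eta<1).
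\]
No component of $\mu$ vanishes identically on $\frac14\bar Q$.
\end{lemma}

\begin{proof}
Put $R=r^{-2/3}$ and $\mu_j(x)=R\chi(x)\bigl(1-\omega(x'/(2r))\bigr)$ for all
$j$. Let $Y$ be the process with $\lambda_j\equiv R$. Let $t_1,\dots,t_d$ be its
first $d$ holding times and $t_*$ their sum, so that $Y$ is back in regime $1$
at time $t_*$.

Using the same noise and the same clocks, we can make the given process agree
with $Y$ up to $t_*$ unless one of two events occurs. The first is that $Y$
leaves $\frac14Q$ before $t_*$. It has probability at most $C/R$. The second is
that the first coordinate of $Y$ lies in $[-8r,8r]$ at one of the $d$ switching
times. Given the holding times, this coordinate is Gaussian with variance at
least $t_1$, so the probability is at most $Cr\,\E t_1^{-1/2}\le Cr\sqrt R$.
By the strong Markov property,
\[
 |h(x)-\E_xh(Y_{t_*})|\le C(R^{-1}+r\sqrt R).
\]
Given the holding times, $Y_{t_*}$ is Gaussian with mean $x$ and a diagonal
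covariance that is at least $\operatorname{diag}(t_1,\dots,t_d)$ and does not
depend on $x$. Its laws for the starting points $x$ and $0$ therefore differ in
total variation by at most $Cr\sum_j\E t_j^{-1/2}\le Cr\sqrt R$. Finally,
$R^{-1}=r\sqrt R=r^{2/3}$.
\end{proof}

\subsection{The amplifier}

\begin{theorem}\label{T:amp}
There is $A=A(d)\ge2$ with the following property. Let $n\ge2$ be an integer,
and put
\[
 \delta=\frac{c_0}{10n},\qquad D=An^{1+1/(2d)} .
\]
Then there are $\rho,R,\eta_0>0$ such that for every $\eta\le\eta_0$:
\begin{itemize}
\item[(i)] $\lambda^0$ is a $\delta$-steady $\rho$-coin with
$|p(1)-p(2)|\ge c_0$.
\item[(ii)] Let $\lambda$ be a $\delta$-steady $\rho$-coin, and let
$\theta_\pm\in[1,2]$ satisfy $p(\theta_+)-p(\theta_-)\ge c_0/n$. Then there is a
$\delta$-steady $\rho$-coin $\hat\lambda$, with no identically zero component,
such that
\[
 \hat p(\theta_+)\ge\tfrac34,\qquad \hat p(\theta_-)\le\tfrac14,\qquad
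 \|\hat\lambda\|\le D^2(\|\lambda\|+R).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We arrange copies of $\lambda$ periodically and connect them so that the
particle performs a random walk on the copies, with mean step close to
$p(\theta)-q$ for a threshold $q$. The constant $A$ is fixed in Step 6 in terms
of constants that depend only on $d$. The remaining choices are made in the
order $\rho$, tracks, $\kappa$, $R_1$, $\eta_0$.

\smallskip\noindent\emph{Step 1 (cells).}
Choose $\rho$ small enough for Lemma \ref{L:seed}, and so that $r:=2D\rho$ is at
most $1/100$ and makes the bound in Lemma \ref{L:mix} at most $\delta$. Then (i)
holds for small $\eta$. To prove (ii), choose $q\in\delta\Z$ with
\[
 p(\theta_-)+4\delta\le q\le p(\theta_+)-4\delta .
\]
Then $q\in(0,1)$ takes one of finitely many values. The tracks and constants
chosen below depend on $\lambda$ and $\theta_\pm$ only through $q$. Hence $R$
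and $\eta_0$ can be taken independent of $\lambda$ and $\theta_\pm$.

Let $L=\lceil4/\delta\rceil$ and $\ell=\lceil(2L)^{1/d}\rceil\le Cn^{1/d}$. Along
a Hamiltonian path of the grid $\{1,\dots,\ell\}^d$, choose distinct points
$z_\nu$, $|\nu|<L$, with $|z_{\nu+1}-z_\nu|=1$. We work on the torus
$\R^d/10(\ell+1)\Z^d$. \emph{Cell $\nu$} is the cube $10z_\nu+Q$, and it
contains a translate of $\lambda$. The \emph{initial cell} is $Q$, and it
contains the $r$-coin $\mu$. Every cell carries its plates; in the initial cell,
plates and bad states are defined with $r$ in place of $\rho$.

\smallskip\noindent\emph{Step 2 (tracks).}
A particle in regime $j$ will follow a track parallel to $e_j$ until it reaches
an \emph{end} of the track, where it is switched to regime $j+1$. For each cell
and each $k\in\{1,\dots,d\}$ we lay the following tracks. Coordinates are
relative to the center of that cell, and indices are read cyclically.

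\emph{Collectors.} For $j=k+1,\dots,k+d-1$, the collector of direction $j$ is
the set
\[
 |x_k|=1,\qquad |x_i|=2\ \ (i=k+1,\dots,j-1),\qquad |x_j|\le2,\qquad
 |x_i|\le\tfrac34\ \ \text{for all other }i .
\]
Its ends are its points with $|x_j|=2$. The first collector contains $P_k$, and
each later one contains the ends of its predecessor. The ends of the last one are
the $2^d$ points $y$ with $|y_k|=1$ and $|y_i|=2$ for $i\ne k$.

\emph{Forks.} Put $\pi_1=1-q$ and $\pi_k=q$ for $k\ne1$. Through each such $y$
lay a segment of direction $k$, with first end $y+s_y(1-\pi_k)e_k$ and second
end $y-s_y\pi_ke_k$, where $0<s_y<\frac14$. A Brownian motion on this segment
started at $y$ exits at the first end with probability $\pi_k$.

Each end of a fork has a \emph{destination}. In cell $\nu$, the first end has
destination $\nu+1$ if $k=1$ and $\nu-1$ if $k\ne1$. The second end has
destination $\nu$. In the initial cell, all destinations are $0$.

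\emph{Routes.} From each end of a fork, lay a sequence of full circles of the
torus, of directions $k+1,k+2,\dots$, each passing through the end of the
preceding track. A circle has at most one end, which we specify by its
coordinate along the circle. Up to and including the first circle of direction
$d$, this coordinate lies in $(3,4)$. The rest of the route depends on the
destination $\nu'$.
\begin{itemize}
\item If $|\nu'|<L$, use coordinates relative to cell $\nu'$. Add circles of
directions $1,\dots,d-1$ with ends at coordinates in $(-\rho/2,\rho/2)$. Then
add an \emph{entry circle} of direction $d$ with end at $x_d=0$. This end is
called an \emph{entry point}.
\item If $\nu'=L$, add a circle of direction $1$ with no end.
\item If $\nu'=-L$, add a circle of direction $1$ with end at a coordinate in
$(3,4)$, and then a circle of direction $2$ with no end.
\end{itemize}
We choose the finitely many free parameters so that, for each $j$, the ends of
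the forks and circles of direction $j$, other than entry points, have pairwise
distinct $j$th coordinates on the torus. Then no track starts at one of its own
ends. The network also has the following three properties.

\begin{itemize}
\item[(G1)] The tracks of direction $j$ are pairwise disjoint. They miss the
plates $P_j$ of all cells. They also miss the cubes $\frac12\bar Q$ of all
cells, except that entry circles cross noninitial cells inside
$\{\|x'\|<\rho/2\}$.
\end{itemize}
Indeed, two circles of direction $j$ have different $(j-1)$th coordinates. A
collector coming from $P_k$ has exactly one transversal coordinate of modulus
$1$, namely $x_k$. All transversal coordinates of a fork have modulus $2$, and
those of $P_j$ and $\frac12\bar Q$ have modulus at most $\frac34$. Every circle
other than an entry circle has a transversal coordinate outside
$([-\frac34,\frac34]\cup\{\pm1,\pm2\})+10\Z$: it is the coordinate of the fork
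end for the first circle of a route, and a coordinate in $(3,4)$ for the others.
Entry circles pass through the hole in $P_d$, and they miss the initial cell
because the first coordinate of $z_{\nu'}$ lies in $\{1,\dots,\ell\}$.

\begin{itemize}
\item[(G2)] Every end other than an entry point is at distance at least $1$ from
all cells.
\end{itemize}
Indeed, modulo $10$ it has a coordinate in $\{\pm2\}\cup(3,4)$.

\begin{itemize}
\item[(G3)] All ends and plates are at distance at least $3r$, in the maximum
norm, from the axis $\{x'=0\}$ through the initial cell.
\end{itemize}
For plates this follows from their definition. An end of a collector has two
coordinates in $\{\pm1,\pm2\}+10\Z$, and one of them belongs to $x'$. The first
coordinate of any other end is at distance at least $\frac34$ from
$10(\ell+1)\Z$.

\smallskip\noindent\emph{Step 3 (rates).}
Let $0<\kappa\le\rho/10$. For an end $y$ of direction $j$, define its
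\emph{zone} and its \emph{core} by
\begin{align*}
 \text{zone:}&\quad |x_j-y_j|<\kappa, && |x_i-y_i|<3\kappa\quad(i\ne j),\\
 \text{core:}&\quad \kappa/3\le|x_j-y_j|\le2\kappa/3, &&
 |x_i-y_i|\le2\kappa\quad(i\ne j).
\end{align*}
For $y$ in a plate $P_j$ use the same sets, but keep only the halves outside the
closed cell. The union of the cores of direction $j$ is a compact subset of the
union of the zones of direction $j$. Let $\varphi_j$ be a smooth function with
values in $[0,1]$ that equals $1$ on the former and is supported in the latter.
Define periodic rates on $\R^d$ by
\[
 \bar\lambda_j=R_1\varphi_j+(\text{the $j$th rates of the coins in the cells}),
 \qquad R_1>0 .
\]
We take $10\kappa$ smaller than the distances between the disjoint compact sets
in (G1), and than the distance from the starting points of each track to its
ends. Within $3\kappa$ of a track of direction $j$, the rate $\bar\lambda_j$ then
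vanishes outside the zones of that track's own ends. For entry circles this uses
$\lambda_d=0$ on the tube.

\smallskip\noindent\emph{Step 4 (transfers).}
A \emph{transfer} starts on a plate $P_k$ in regime $k$. The particle is switched
in the zone of the plate, and then follows collectors, a fork and a route. The
transfer is complete when the particle is switched at an entry point or onto a
circle with no end. We stop the transfer, and say that it \emph{fails}, if one of
the following happens first.
\begin{itemize}
\item[(a)] One of the martingales $\eta\int\mathbf 1_{\{S_t\ne i\}}dW^i_t$,
started at the beginning of the transfer, reaches modulus $\kappa/2$.
\item[(b)] In some regime $j$, the $j$th coordinate crosses one of the intervals
of length $\kappa/3$ that define the cores of the current plate or track, and no
switch has occurred.
\item[(c)] Before the first switch, $|X^k|$ returns to $\frac34$.
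\end{itemize}
Each switch leaves an error below $\kappa$ in the coordinate that was moving.
Unless (a) occurs, this error grows by less than $\kappa$ while the coordinate is
transversal. By induction, until failure the particle is within $2\kappa$ of the
current track in every transversal coordinate. By Step 3 it can be switched only
within $\kappa$ of an end in the moving coordinate, and its switching rate is at
least $R_1$ while that coordinate is in a core interval. The same holds at the
plate, by (G2). A transfer completed at an entry point leaves the particle in
regime $1$ within $\rho/2+2\kappa\le\rho$ of the center of its destination, ready
for a toss.

A transfer consists of at most $3d+1$ stages. In each stage the moving coordinate
is a standard Brownian motion confined to an interval. For plates, collectors
and forks, the interval has length at most $4$. For a circle, it is the interval
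of length $10(\ell+1)$ between two consecutive lifts of the end. In a transfer
from a noninitial cell, the particle starts within $15$ of an endpoint of this
interval, because consecutive cells are neighbors. The mean exit time is then at
most $150(\ell+1)$. Hence
\begin{equation}\label{E:time}
 \E[\text{time to completion or failure}]\le
 \begin{cases}C\ell&\text{from a noninitial cell},\\
 C\ell^2&\text{from the initial cell}.\end{cases}
\end{equation}

By \eqref{E:time} and Doob's inequality, (a) has probability at most
$C\eta^2\ell^2/\kappa^2$. Event (b) has probability at most
$C\,\E e^{-R_1\tau_\kappa}$, where $\tau_\kappa>0$ is the time that a Brownian
motion spends in an interval of length $\kappa/3$ while passing from one endpoint
to the other. Event (c) has probability at most $3\kappa$.

On a fork, the particle starts within $2\kappa$ of $y$. To be switched at one
end without failure, it must come within $\kappa$ of that end before reaching the
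other. For the two ends, these events have probabilities at most
\[
 \frac{s_y\pi_k+2\kappa}{s_y-\kappa}\qquad\text{and}\qquad
 \frac{s_y(1-\pi_k)+2\kappa}{s_y-\kappa}.
\]
Every completed transfer passes through exactly one end of a fork, so these upper
bounds also give lower bounds. Put $\beta=\delta/(400L)$. Choosing $\kappa$
small, then $R_1$ large, and then $\eta_0$ small, we obtain
\begin{equation}\label{E:transfer}
 \PP(\text{failure})\le\beta,\qquad
 \bigl|\PP(\text{completion through a first end})-\pi_k\bigr|\le\beta,
\end{equation}
uniformly in the starting point on $P_k$, in $\theta$, and in $\eta\le\eta_0$.

\smallskip\noindent\emph{Step 5 (the random walk).}
Start the process with rates $\bar\lambda$ at $(0,1)$. A \emph{round} is a toss
in the current cell followed by a transfer. The round fails, and is stopped, if
the toss reaches a bad state or the transfer fails. By (G2), the only zones that
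meet a cell are those of entry points, and they act only on bad states. Until
failure, a toss therefore has the same law as for the isolated coin. By Lemma
\ref{L:bad}, after decreasing $\eta_0$, it fails with probability at most $\beta$.

The initial round leads to cell $0$ unless it fails. In each later round, let
$\xi\in\{-1,0,1\}$ be the destination minus the index of the current cell, with
$\xi=0$ on failure. Given the past, the probabilities of heads and of tails with
no bad state are within $\delta+\beta$ of $p(\theta)$ and $1-p(\theta)$. Since
$p(1-q)-(1-p)q=p-q$, it follows from \eqref{E:transfer} that
\[
 \bigl|\E[\xi\mid\text{past}]-(p(\theta)-q)\bigr|\le\delta+2\beta\le3\delta .
\]
Take $\theta=\theta_+$; the case $\theta=\theta_-$ is symmetric. Then
$\E[\xi\mid\text{past}]\ge\delta$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we
also have $\E[e^{-\delta\xi}\mid\text{past}]\le1$.

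Run the rounds until one fails or a transfer with destination $\pm L$ is
completed, and call this time $T_*$. By optional stopping, the expected number of
noninitial rounds is at most $L/\delta$, and the probability of ending at $-L$ is
at most $e^{-\delta L}\le e^{-4}$. The probability that some round fails is at
most $2\beta(1+L/\delta)\le1/100$. By \eqref{E:time} and $\E T\le d$,
\begin{equation}\label{E:total}
 \E T_*\le C(\ell^2+\ell L/\delta)\le Cn^{2+1/d}.
\end{equation}

\smallskip\noindent\emph{Step 6 (cutting off and rescaling).}
Define
\[
 \hat\lambda(x)=D^2\chi(x)\,\bar\lambda(Dx).
\]
This is the rescaling by $D$ of the rates $\chi(x/D)\bar\lambda(x)$, which agree
with $\bar\lambda$ on $\frac D4\bar Q$. By \eqref{E:total} and Doob's inequality,
the periodic process leaves $\frac D4Q$ by time $T_*$ with probability at most
$C/A^2$. Fix $A=A(d)$ so that this is at most $1/100$.

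Suppose the rounds end at $L$ or $-L$ inside $\frac D4Q$. The particle is then in
regime $j=1$ or $j=2$, respectively, within $2\kappa$ of the lift of a circle
with no end. It cannot switch until a transversal coordinate has moved by
$\kappa$. Its $j$th coordinate leaves $(-D,D)$ in mean time at most $D^2$. It
therefore leaves $DQ$ in regime $j$, except with probability
$C\eta^2D^2/\kappa^2$, which is at most $1/100$ after decreasing $\eta_0$. Since
$e^{-4}+3/100<1/4$, we obtain $\hat p(\theta_+)\ge\frac34$ and
$\hat p(\theta_-)\le\frac14$.

By (G3) and the tube of $\mu$, the rates $\bar\lambda_{d-1}$ and $\bar\lambda_d$
vanish for $\|x'\|\le2r=4D\rho$. Hence $\hat\lambda$ is a $\rho$-coin. By (G2),
the cut-off rates agree with $\mu$ on $\frac14\bar Q$. Since $D\rho\le r$, Lemma
\ref{L:mix} shows that $\hat\lambda$ is $\delta$-steady and has no zero
component. The bound on $\|\hat\lambda\|$ holds with $R=R_1+r^{-2/3}$.
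\end{proof}

\section{Example}\label{S:example}

We now iterate the amplifier and let the controller decide whether to toss the
resulting coin.

\begin{theorem}\label{T:lower}
Let $d\ge2$ and $0<\gamma<\gamma_d$. There is $\eta=\eta(d,\gamma)\in(0,1)$ such
that, for every $\alpha>0$ and all sufficiently large $M$, there are two models
with the following properties.

They have $N=d$, $\mathbb U=[0,1]$, zero drift, the diffusion matrices
\eqref{E:sigma}, a common smooth running cost, and smooth compactly supported
rates. They differ only in that $\tilde m_{12}$ is a constant multiple of
$m_{12}$. They satisfy (A1)--(A4) with $\Lambda=2/\eta^2$ and $\eps=M^{-\gamma}$.
At the initial state $(0,d)$,
\begin{itemize}
\item[(i)] $V-\tilde V\ge1/(7\alpha)$;
\item[(ii)] $3(\cJ^v-V)+(\tilde\cJ^v-\tilde V)\ge3/(20\alpha)$ for every
$v\in\Usm$.
\end{itemize}
In particular, $\cJ^{\tilde v}(0,d)-V(0,d)\ge1/(20\alpha)$ for every
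$\tilde v\in\Usm$ that is optimal for the incorrect model.
\end{theorem}

\begin{proof}
Constants may now depend on $d$ and $\gamma$, but not on the number $k$ of
iterations.

\smallskip\noindent\emph{Step 1 (iteration).}
Fix $\gamma'\in(\gamma,\gamma_d)$. Since $D^2=A^2n^{1/\gamma_d}$, we can fix $n$
with $n\ge D^{2\gamma'}$. Take $\delta,\rho,R,\eta_0$ from Theorem \ref{T:amp}.

Suppose that $\lambda^k$ is a $\delta$-steady $\rho$-coin, and that $p$ differs
by at least $c_0$ at the endpoints of an interval of length $n^{-k}$ in $[1,2]$.
This holds for $k=0$. Divide the interval into $n$ equal parts. Across one of
them $p$ changes by at least $c_0/n$, and Theorem \ref{T:amp}(ii) gives
$\lambda^{k+1}$. Since $\delta\le1/80$ and $D\ge2$, for every $k\ge1$ we obtain a
$\rho$-coin $\lambda=\lambda^k$ and $\theta_\pm\in[1,2]$ with
\begin{equation}\label{E:iter}
 |\theta_+-\theta_-|=n^{-k},\quad \|\lambda\|\le CD^{2k},\quad
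 p(x,\theta_+)\ge0.7,\quad p(x,\theta_-)\le0.3\quad(\|x\|\le\rho).
\end{equation}

\smallskip\noindent\emph{Step 2 (the two models).}
We first use the discount rate $\alpha_0=1/(200(d+1))$. Take one copy of
$\lambda$. Add the rates $R_1\varphi_j$ from Step 3 of the proof of Theorem
\ref{T:amp}, formed from the zones of its plates only. Add to $m_{d1}$ the
controlled term
\[
 \zeta R_2\chi(x/\rho),\qquad \zeta\in[0,1],
\]
with $R_2$ chosen below. The true model has $\theta=\theta_+$, and the incorrect
one has $\theta=\theta_-$. Let $c$ be smooth, independent of the action, with
values in $[0,1]$ and
\[
 c(x,j)=\mathbf 1_{\{j=2\}}\ \text{ if }j\ne d\text{ or }\|x'\|\ge\tfrac12,
 \qquad c(x,d)=\tfrac12\ \text{ if }\|x'\|\le\tfrac14 .
\]

Start from $(x,1)$ with $\|x\|\le\rho$, under any control. The controlled term
acts only on bad states. By Lemma \ref{L:bad} and the analysis of the plate in
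Step 4 of the proof of Theorem \ref{T:amp}, except with probability $1/100$ the
toss ends in some regime $j$ on $P_j$, and the particle is then switched to
$j+1$ with $|X^j|>1$. The mean time until this switch or a failure is at most
$d+1$.

In regime $j+1$ and on $\{|x_j|\ge\frac78\}$, there is no switching and the
running cost is $\mathbf 1_{\{j=1\}}$. The particle stays there until $\eta W^j$
has moved by $\frac18$. The expected discount factor at that time is at most
$1/100$ if $\eta$ is small. Thus $\alpha_0$ times the cost is within $0.03$ of
$p(x,\theta)$. By \eqref{E:iter},
\begin{equation}\label{E:after}
 \alpha_0\cJ^v(x,1)\ge\tfrac23,\qquad \alpha_0\tilde\cJ^v(x,1)\le\tfrac13
 \qquad(\|x\|\le\rho,\ v\in\Usm).
\end{equation}

\smallskip\noindent\emph{Step 3 (the loss).}
Now start from $(0,d)$. Let $T_0$ be the first switching time, and let $T_1$ be
the first time at which $\eta\|W_t'\|=\rho$. Before $T_0\wedge T_1$, the running
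cost is $\frac12$ and the only active rate is the controlled one, which does not
involve $\theta$. Hence
\[
 w(v)=\E^v\bigl[e^{-\alpha_0T_0};\,T_0<T_1\bigr]
\]
is the same in both models. On $\{T_0<T_1\}$ the state at time $T_0$ is $(x,1)$
with $\|x\|\le\rho$. Fix $\eta$ so small that, in addition,
$\E e^{-\alpha_0T_1}\le0.001$. The strong Markov property and \eqref{E:after}
give
\begin{gather*}
 \alpha_0\cJ^v\ge\frac12+\frac{w(v)}6-0.001,\\
 \frac12-\frac{w(v)}2-0.001\le\alpha_0\tilde\cJ^v
 \le\frac12-\frac{w(v)}6+0.001 .
\end{gather*}
The control $\zeta\equiv0$ gives $\alpha_0V\le0.501$. For $R_2$ large,
independently of $k$, the control $\zeta\equiv1$ has $w\ge0.99$, so
$\alpha_0\tilde V\le0.336$. As $\alpha_0V\ge0.499$, we obtain (i). Moreover,
\[
 \alpha_0(\cJ^v-V)\ge\frac{w(v)}6-0.002,\qquad
 \alpha_0(\tilde\cJ^v-\tilde V)\ge0.163-\frac{w(v)}2 ,
\]
which gives (ii).

\smallskip\noindent\emph{Step 4 (scaling).}
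Brownian scaling changes the discount rate from $\alpha_0$ to $\alpha$. It
multiplies the rates by $\alpha/\alpha_0$, and preserves the diffusion matrices
and the product of the discount rate and the cost. The total rates are then at
most $C_\alpha D^{2k}$. Take the largest $k$ with $C_\alpha D^{2k}\le M$. For
large $M$ we have $k\ge1$, and the relative error is at most
\[
 n^{-k}\le D^{-2k\gamma'}\le(C_\alpha D^2/M)^{\gamma'}\le M^{-\gamma}.\qedhere
\]
\end{proof}

\begin{remark}
Let $N\ge d\ge2$ be fixed. By Theorem \ref{T:rob}, the loss tends to zero
whenever $\eps M^{\gamma_d}\to0$. If $\gamma<\gamma_d$ and $\Lambda$ is large
enough, the condition $\eps M^\gamma\to0$ does not suffice: apply Theorem
\ref{T:lower} with a positive exponent in $(\gamma,\gamma_d)$, and add $N-d$
regimes that are never entered.

The models of Theorem \ref{T:lower} satisfy Assumptions (A1)--(A5) of \cite{PR}.
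This includes irreducibility, since no component of $\lambda^k$ vanishes
identically. There is no conflict with \cite{PR}, where the true model and $M$ are
fixed.
\end{remark}

\begin{corollary}[An incorrect volatility]
The conclusions (i) and (ii) of Theorem \ref{T:lower} also hold for two models
that have identical rates and differ only in that the diffusion matrix of regime
$1$ is multiplied by a constant. These models satisfy (A1)--(A4) with
$\Lambda=4/\eta^2$ and $\eps=M^{-\gamma}$.
\end{corollary}

\begin{proof}
Slow down the clock in regime $1$ by the factor $\theta$. This removes $\theta$
from $m_{12}$ and replaces $\sigma_1$ by $\theta^{-1/2}\sigma_1$. The sequence of
states visited is unchanged, and durations are multiplied by factors in $[1,2]$.
Since $2\alpha_0(d+1)=1/100$, the estimates \eqref{E:after} remain valid. The
motion before $T_0$ takes place in regime $d\ne1$, so Steps 3 and 4 are
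unchanged.
\end{proof}

\begin{corollary}[Many regimes]
Let $d\ge2$, $0<\gamma<\gamma_d$ and $\alpha>0$. There are
$\Lambda=\Lambda(d,\gamma)$ and $C=C(d,\gamma,\alpha)$ with the following
property. If $N\ge d+2$ and $M\ge CN^2$, then conclusions (i) and (ii) of Theorem
\ref{T:lower} hold for two models with at most $N$ regimes that satisfy
(A1)--(A4) with
\[
 \eps=CN^{-(1-2\gamma)}M^{-\gamma}.
\]
\end{corollary}

As $\gamma\uparrow\gamma_d$, the two exponents tend to those of
$(NM^d)^{-1/(2d+1)}$. When $N^2$ is comparable to $M$, the error is of order
$M^{-1/2}$, which matches the other term in $\Theta$.

\begin{proof}
Put $K=\lfloor(N-d)/2\rfloor$. Replace regime $1$ by copies $(1,I)$, $|I|\le K$,
all with diffusion matrix $\sigma_1$. A switch out of regime $d$ leads to
$(1,0)$, so every toss starts there. The rates of the mixing coins and zones, and
the running cost, treat all copies alike.

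Only the seed coin changes. Let $\phi=B\lambda_1^0$ for a large absolute constant
$B$. For $|I|<K$, the index $I$ increases by one at rate $\theta K^2\phi(x)$ and
decreases by one at rate $K^2\phi(x)$. The copy $(1,K)$ switches to regime $2$ at
rate $\phi(x)$. The seed has no other transitions.

The argument of Lemma \ref{L:seed} shows, uniformly in $K$, that the probability
of tails is within $4\rho+C\eta^2$ of the probability that this chain, run with
$\phi\equiv1$ for an independent time $BZ$, reaches regime $2$. The chain reaches
$I=\pm K$ after at most $K^2$ steps on average, hence in mean time at most
$\frac12$. It reaches $K$ with probability $\theta^K/(1+\theta^K)$, and then
switches in mean time $1$. Since $Z>0$ a.s., we can fix $B$ so that the
probability of reaching regime $2$ by time $BZ$ is within $1/50$ of
$\theta^K/(1+\theta^K)$. This ratio equals $\frac12$ at $\theta=1$ and is at
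least $\frac23$ at $\theta=1+1/K$. Thus Lemma \ref{L:seed} holds uniformly in
$K$, with $c_0=1/10$ and the interval $[1,1+1/K]$. The total rates of the seed
are at most $CK^2$.

The function $f$ in Lemma \ref{L:bad} does not depend on $I$, so that lemma is
unchanged. The proof of Theorem \ref{T:amp} uses the embedded coin only through
that lemma, the supports of its rates, its steadiness, and the numbers
$p(\theta_\pm)$. It therefore applies as written, with the rates between copies
translated, cut off and rescaled together with the others. After $k\ge1$
iterations, the relative error is at most $K^{-1}n^{-k}$ and the total rates are
at most $CK^2D^{2k}$. Steps 2--4 of the proof of Theorem \ref{T:lower} now give
an error of at most $CK^{-1}(M/K^2)^{-\gamma}$. Finally, $K$ is comparable to
$N$.
\end{proof}

\section{Conclusion}\label{S:concl}

For uniformly elliptic regime-switching diffusions with $N\ge d\ge2$ fixed, the
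relative accuracy of the rates that guarantees a small discounted loss is
governed by the power $M^{-d/(2d+1)}$. The dependence on the speed cannot be
removed, but it is weaker than relative entropy bounds suggest.

Several questions are not settled here. Our ellipticity constant depends on
$\gamma$, so we do not determine the best exponent for a given $\Lambda$, or
whether $\gamma_d$ itself is attained. The upper bound holds for $d=1$ and for
$N<d$, but we do not prove it sharp there. It covers errors in the diffusion
matrix only when they are scalar factors. Finally, the corresponding exponents
for the ergodic, finite-horizon and exit-time criteria of \cite{PR} are not
treated.

\end{document}
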